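# THE CONVERGENCE RADIUS OF NEWTON'S METHOD UNDER A GAMMA-TYPE CONDITION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method under the $(\gamma_0,\gamma)$-condition of Argyros and Hilout. We show that in every Hilbert space the majorant radius $\rho$ of Wang and Ferreira can be enlarged, provided the condition holds on a ball of radius greater than $\rho$. We find the exact radius on the real line for all parameters, and in every real Hilbert space when $\gamma_0\le\gamma/20$. If the condition is imposed only on the ball used by Argyros and Hilout, we find the exact radius in real Hilbert spaces for all $\gamma_0\le\gamma$. For analytic operators on a Hilbert ball of radius $1/\gamma$ under Smale's condition, the constant $(5-\sqrt{17})/4=0.2192\ldots$ is raised to $0.225$. Examples show that it cannot exceed $0.2312$ in real dimension at least two, and that $\rho$ cannot be enlarged in general Banach spaces.

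*Mathematics Subject Classification:* 65J15, 65H10, 49M15.

*Key words and phrases:* Newton's method, Hilbert space, local convergence, radius of convergence, gamma-type condition.

## 1. Introduction

Let $F$ be a differentiable operator from a ball of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We consider the computation of a simple solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x). \tag{1.2}$$

A local convergence theorem gives a ball about $x^\star$ from which (1.2) is certain to converge. Its radius tells how accurate an initial guess must be, for instance in a continuation or mesh refinement procedure.

Such radii were found by Rheinboldt [6] and by Traub and Woźniakowski [10] for Lipschitz derivatives, and by Smale [9] for analytic operators. Wang [11] and Ferreira [3], [4] unified these results by means of a scalar majorant and obtained a radius $\rho$ that is optimal for the majorant class. Under Smale's condition, $\rho=(5-\sqrt{17})/(4\gamma)$. This value is also quoted as best possible in Hilbert spaces [8, Theorem 13], the optimality being inherited from the majorant class. Other refinements use an additional center-type constant [1]. For Lipschitz derivatives, the classical error bound is attained on the line for any number of steps [7].

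Argyros and Hilout [2] bound the second derivative at $x^\star$ by a constant $\gamma_0$, and the third derivative near $x^\star$ in terms of a constant $\gamma$. They state a radius $r_{AH}$, which equals $(5-\sqrt{13})/(6\gamma)$ when $\gamma_0=\gamma$. Their statement needs correction whenever $r_{AH}>\rho$ (Remark 2.10). To our knowledge, $\rho$ is the best radius established under their condition.

The example that makes $\rho$ optimal in the majorant theory is the odd extension of the majorant. Its second derivative jumps at the solution, so it satisfies neither the condition of [2] nor Smale's. This leaves the following question.

*What is the true convergence radius of Newton's method under the $(\gamma_0,\gamma)$-condition?*

In Section 2 we show that the answer depends on the space. In a Hilbert space, $F''(x^\star)$ cannot be as unfavorable as possible at two consecutive steps. An iterate may move away from $x^\star$, but the next one then recovers the loss. This gives explicit radii larger than $\rho$, with error estimates, whenever the condition holds on a ball of radius greater than $\rho$ (Theorem 2.5).

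We obtain the exact radius on the line, and in real Hilbert spaces if $\gamma_0\le\gamma/20$ or if the radius of the domain is below an explicit bound (Theorem 2.7). The last case includes the ball used in [2] (Proposition 2.8). For the remaining parameters in Hilbert spaces we prove only upper and lower bounds. Examples and numerical values close the paper.

## 2. Local convergence analysis over two Newton steps

All spaces are real and nonzero. The convergence results apply to complex spaces by regarding them as real. We write $U(x,R)$ for the open ball with center $x$ and radius $R$.

Fix $\gamma_0>0$ and $\gamma>0$. On $[0,1/\gamma)$ put

$$h(t)=\frac{\gamma^2t^3}{1-\gamma t},\qquad A(t)=h'(t)=\sum_{k\ge3}k(\gamma t)^{k-1},$$

$$B(t)=h'(t)-\frac{h(t)}t=\sum_{k\ge3}(k-1)(\gamma t)^{k-1}=\gamma t\big((1-\gamma t)^{-2}-1\big).$$

The series show that $A(t)/t^2$ and $B(t)/t^2$ are increasing, and that

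$$(tB)'=tA',\qquad tA'\ge3B,\qquad A\le\tfrac32B. \tag{2.1}$$

Let $\sigma$ be the root of $2\gamma_0t+A(t)=1$, and set

$$\psi(t)=\frac{t(\gamma_0t+B(t))}{1-2\gamma_0t-A(t)}\qquad(0\le t<\sigma).$$

Then $\psi(t)/t^2$ is increasing, and $\psi$ maps $[0,\sigma)$ onto $[0,\infty)$. Its positive fixed point $\rho$ solves

$$3\gamma_0\rho+A(\rho)+B(\rho)=1. \tag{2.2}$$

This is the radius of [3], [4], [11] for the majorant $\gamma_0t^2+h(t)-t$.

For $-1\le\lambda<1$, let $r_\lambda$ be the smallest $r\in(\rho,\psi^{-1}(1/\gamma))$ for which $S=\psi(r)$ satisfies

$$\lambda\gamma_0S(S+2r)+rA(S)+SB(S)=r, \tag{2.3}$$

and put $S_\lambda=\psi(r_\lambda)$. Such an $r$ exists, because the left side is smaller than the right at $r=\rho$ and tends to infinity as $S\to1/\gamma$. Thus

$$\rho<r_\lambda<S_\lambda<1/\gamma.$$

The following is the condition of [2], with the radius of the domain left free.

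**Definition 2.1.** *Let $0<R\le1/\gamma$. A three times Fréchet differentiable operator $F:U(x^\star,R)\subseteq\mathcal X\to\mathcal Y$ with $F(x^\star)=0$ satisfies the $(\gamma_0,\gamma)$-condition if $F'(x^\star)$ is invertible and, for all $x\in U(x^\star,R)$,*

$$\|F'(x^\star)^{-1}F''(x^\star)\|\le2\gamma_0,\qquad \|F'(x^\star)^{-1}F'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x^\star\|)^4}.$$

*The exact radius $r^\star(\mathcal X,R)$ is the largest $r\le R$ such that, for every such $F$ and every $x_0\in U(x^\star,r)$, the sequence (1.2) is well defined in $U(x^\star,R)$ and converges to $x^\star$.*

In the proofs we replace $F$ by $F'(x^\star)^{-1}F(x^\star+\cdot)$, which only translates the iterates. Then $x^\star=0$ and

$$F(x)=x-Q(x,x)-W(x).$$

Here $Q$ is symmetric and bilinear with $\|Q\|\le\gamma_0$. The maps $W,W',W''$ vanish at $0$, and $\|W'''(x)\|\le h'''(\|x\|)$.

For unit vectors $e,v$, for $0<t<1/\gamma$ and for $s\ge0$, put

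$$J(t,s;e,v)=t^2\int_0^1(1-\tau)h'''(\tau t)\,\Big\|sv+\frac{1+\tau}2\,te\Big\|\,d\tau.$$

The weight $t^2(1-\tau)h'''(\tau t)$ has integral $A(t)$, and its product with $(1+\tau)/2$ has integral $B(t)$. Hence $J\le sA(t)+tB(t)$.

The first lemma is the usual one-step estimate, with the directions of the iterates retained.

**Lemma 2.2.** *Let $x=te$, where $\|e\|=1$ and $0<t<R$. Then $\|W(x)\|\le h(t)$ and $\|W'(x)\|\le A(t)$. If $F'(x)$ is invertible and $N(x)=-sv$, with $s\ge0$ and $\|v\|=1$, then*

$$\|sv-tQ(e,te+2sv)\|\le J(t,s;e,v). \tag{2.4}$$

*If $t<\sigma$, then $F'(x)$ is invertible and $\|N(x)\|\le\psi(t)$.*

*Proof.* Taylor's formula, read after applying a linear functional, gives

$$W(x)=\int_0^1\frac{(1-\tau)^2}2W'''(\tau x)(x,x,x)\,d\tau,\qquad W'(x)z=\int_0^1(1-\tau)W'''(\tau x)(x,x,z)\,d\tau.$$

The first two bounds follow. For $y=N(x)$, the equation $F(x)+F'(x)(y-x)=0$ becomes

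$$y-Q(x,2y-x)=\int_0^1(1-\tau)W'''(\tau x)\Big(x,x,y-\frac{1+\tau}2x\Big)\,d\tau,$$

which yields (2.4).

If $t<\sigma$, then $\|I-F'(x)\|\le2\gamma_0t+A(t)<1$, so $F'(x)$ is invertible. Now (2.4) gives $s\le\gamma_0t(t+2s)+sA(t)+tB(t)$, that is, $s\le\psi(t)$. □

In particular, $r^\star(\mathcal X,R)\ge\min\{R,\rho\}$ in every Banach space. This is the known bound.

When $\mathcal X$ is a Hilbert space, put

$$G(t,s;e,v)=t\langle Q(e,te+2sv),v\rangle+J(t,s;e,v).$$

By (2.4),

$$N(te)=-sv\quad\Longrightarrow\quad s\le G(t,s;e,v). \tag{2.5}$$

For $0<a\le1$ and $d=1-\langle e,v\rangle$ we have $\|sv+ate\|^2=(s+at)^2-2astd$. Therefore $\|sv+ate\|\le s+at-astd/(s+t)$, and integration gives

$$J(t,s;e,v)\le sA(t)+tB(t)-\frac{st}{s+t}B(t)\big(1-\langle e,v\rangle\big). \tag{2.6}$$

**Lemma 2.3.** *Let $M$ be a bilinear form of norm at most one on a Hilbert space. Let $a,v$ be unit vectors, $c=\langle a,v\rangle$, and $\alpha,\beta,\nu\ge0$. Then*

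$$\begin{aligned}|\alpha M(a,a)+\beta M(a,v)-\nu M(v,v)|^2&\le(\alpha+\nu)^2+\beta^2+2\beta(\alpha-\nu)c-4\alpha\nu c^2\\&\le(\alpha+\beta-\nu)^2+2(1-c)(\beta\nu+4\alpha\nu-\alpha\beta).\end{aligned}$$

*Proof.* We may assume that the space is $\mathbb R^2$. The expression inside the modulus is the trace pairing of the matrix of $M$ with

$$Z=\alpha aa^T+\beta av^T-\nu vv^T.$$

Its modulus is at most the sum of the two singular values of $Z$ (see [5]). The square of this sum is $\operatorname{tr}(Z^TZ)+2|\det Z|$, where

$$\operatorname{tr}(Z^TZ)=\alpha^2+\beta^2+\nu^2+2\beta(\alpha-\nu)c-2\alpha\nu c^2,\qquad|\det Z|=\alpha\nu(1-c^2).$$

This proves the first bound. The second exceeds it by $4\alpha\nu(1-c)^2$. □

We shall use any one of the following choices:

- **(H1)** $\lambda=3/4$, with $\gamma_0$ and $\gamma$ arbitrary;
- **(H2)** $\lambda=5/8$, with $\gamma_0\le\gamma$;
- **(H3)** $\lambda=-1$, with $\gamma_0\le\gamma/20$.

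The next lemma links two consecutive steps through the single number $\langle Q(v,v),v\rangle$, where $-v$ is the direction of the middle iterate.

**Lemma 2.4.** *Let $\mathcal X$ be a Hilbert space, assume one of (H1)–(H3), and write $r=r_\lambda$, $S=S_\lambda$. Then $S<\min\{\sigma,6r/5\}$. Moreover, for all unit vectors $e,v,w$ and all $s\in[r,S]$,*

$$G(r,s;e,v)\ge s\quad\Longrightarrow\quad G(s,r;-v,-w)\le r.$$

*Proof.* We use the following constants, where $\eta=(2+3m)/(6+m)$.

| | $\lambda$ | $m$ | $\eta$ | $\nu$ |
|---|---|---|---|---|
| (H1) | $3/4$ | $0$ | $1/3$ | $1$ |
| (H2) | $5/8$ | $3/10$ | $29/63$ | $7/4$ |
| (H3) | $-1$ | $12$ | $19/9$ | $23/2$ |

In each row,

$$\frac\nu\eta<6,\qquad\frac\nu\eta(1+2m)\le12m+4\lambda. \tag{2.7}$$

*Step 1: scalar bounds.* We first show that

$$B(r)\ge2m\gamma_0r. \tag{2.8}$$

Under (H1) this is trivial. Under (H2), equation (2.2) gives $\gamma r>\gamma\rho\ge(5-\sqrt{17})/4>0.21$, so $B(r)/r>\gamma(0.79^{-2}-1)>0.6\gamma_0$. Under (H3), at $t=0.326/\gamma$ we have

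$$3\gamma_0t+A(t)+B(t)<0.049+0.550+0.392<1.$$

Hence $\gamma r>0.326$, and $B(r)/r>\gamma(0.674^{-2}-1)>1.2\gamma\ge24\gamma_0$.

Put $\bar u=S/r>1$. The equations $S=\psi(r)$ and (2.3) read

$$1=\Big(2+\frac1{\bar u}\Big)\gamma_0r+A(r)+\frac{B(r)}{\bar u},\qquad 1=\lambda(2+\bar u)\gamma_0S+A(S)+\bar uB(S). \tag{2.9}$$

Subtract them, and use $A(S)\ge A(r)$, $B(S)\ge\bar u^2B(r)$ and (2.8). We get

$$\lambda\bar u(2+\bar u)-2-1/\bar u+2m(\bar u^3-1/\bar u)\le0.$$

In each row the left side is increasing for $\bar u\ge1$ and positive at $6/5$. Thus $\bar u<6/5$.

Also $B(S)\ge2m\gamma_0S$ and $\lambda(2+\bar u)+2m\bar u>2$. The second equation of (2.9) therefore gives $2\gamma_0S+A(S)<1$, that is, $S<\sigma$.

*Step 2: the first Newton step.* Put

$$u=s/r\in[1,6/5],\qquad T(x,y,z)=\langle Q(x,y),z\rangle/\gamma_0,\qquad b=T(v,v,v),\qquad d=1-\langle e,v\rangle.$$

We have

$$2u\eta+4\eta-2u\le m(1+2u-\eta),$$

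because equality holds at $u=1$ and $\eta\le1+m$. Also $1+2u-\eta>0$. The second bound of Lemma 2.3, for $M=T(\cdot,\cdot,v)$, $a=e$ and coefficients $(1,2u,\eta)$, now gives

$$T(e,e+2uv,v)\le1+2u-\eta(1-b)+md.$$

By (2.6) and (2.8), $J(r,s;e,v)\le sA(r)+rB(r)-m\gamma_0r^2d$. So the hypothesis $G(r,s;e,v)\ge s$ implies

$$s\le\gamma_0r(r+2s)+sA(r)+rB(r)-\gamma_0r^2\eta(1-b).$$

Since $S=\psi(r)$, this is the same as

$$\gamma_0r\eta(1-b)\le(\gamma_0r+B(r))\,\frac{S-s}S. \tag{2.10}$$

*Step 3: the second Newton step.* Let $c=\langle v,w\rangle$. Apply Lemma 2.3 to $M(x,y)=T(v,y,x)$, with $a=w$ and coefficients $(2,u,\nu)$. It gives $\nu b-T(v,uv+2w,w)\le\sqrt P$, where

$$P=(2+\nu)^2+u^2+2u(2-\nu)c-8\nu c^2.$$

We claim that $\sqrt P\le L$, where

$$L=\lambda(2+u)+\nu+mu(1-c)>0.$$

Recall that $1\le u\le6/5$.

Under (H1), $P\le9+\frac98u^2$ and $L=\frac52+\frac34u$. Hence $L^2-P\ge(60u-9u^2-44)/16>0$.

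Under (H2), $L=3+0.925u-0.3uc$, and

$$\begin{aligned}L^2-P&\ge(5.55u-0.144375u^2-5.0625)-u(2.3+0.555u)c+14c^2\\&\ge0.34-3.6|c|+14c^2>0.\end{aligned}$$

Under (H3), $L=9.5-u+12u(1-c)$. The second bound of Lemma 2.3 gives

$$P\le(9.5-u)^2+2(1-c)(92+9.5u).$$

Since $92+9.5u\le12u(9.5-u)$ on $[1,6/5]$, we again have $P\le L^2$. The claim is proved.

By (2.8), $B(s)/(s+r)\ge2m\gamma_0u^2/(1+u)\ge m\gamma_0u$. Combining this with (2.6) and the claim, we obtain

$$G(s,r;-v,-w)=-\gamma_0sr\,T(v,uv+2w,w)+J(s,r;-v,-w)\le E(s)+\gamma_0sr\nu(1-b), \tag{2.11}$$

where $E(s)=\lambda\gamma_0s(s+2r)+rA(s)+sB(s)$.

*Step 4: combining the two steps.* By (2.3), $E(S)=r$. By (2.1), $E'(\tau)=(\tau+r)(A'(\tau)+2\lambda\gamma_0)$. For $\tau\in[r,S]$, inequalities (2.7), (2.8) and (2.1) give

$$0<\frac\nu\eta(\gamma_0r+B(r))\le6B(r)+4\lambda\gamma_0r\le2r(A'(r)+2\lambda\gamma_0)\le E'(\tau).$$

With (2.10) and $s\le S$, it follows that

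$$\gamma_0sr\nu(1-b)\le\frac\nu\eta(\gamma_0r+B(r))(S-s)\le E(S)-E(s).$$

Substitution in (2.11) finishes the proof. □

We can now state the convergence theorem. Write $\varepsilon_n=\|x_n-x^\star\|$.

**Theorem 2.5.** *Let $\mathcal X$ be a Hilbert space, let $F$ satisfy the $(\gamma_0,\gamma)$-condition on $U(x^\star,R)$, and assume one of (H1)–(H3). Suppose that*

$$\varepsilon_0<\min\{R,\psi^{-1}(R),r_\lambda\}. \tag{2.12}$$

*Then the sequence (1.2) is well defined and satisfies $\varepsilon_n\le\max\{\varepsilon_0,\psi(\varepsilon_0)\}$. It converges to $x^\star$, which is the only zero of $F$ in $U(x^\star,\min\{R,\sigma\})$. For all $n\ge0$,*

$$\varepsilon_{n+1}\le\psi(\varepsilon_n),\qquad\varepsilon_n\le S_\lambda\,(\varepsilon_0/r_\lambda)^{(3/2)^{\lfloor n/2\rfloor}}. \tag{2.13}$$

*In particular the convergence is quadratic. Whenever $\varepsilon_n\le\varepsilon_0$,*

$$\min\{\varepsilon_{n+1},\varepsilon_{n+2}\}\le\frac{2\varepsilon_n^2}{r_\lambda+\varepsilon_n}. \tag{2.14}$$

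*The radius in (2.12) is strictly larger than $\rho$ for every $R>\rho$.*

*Proof.* Write $r=r_\lambda$, $S=S_\lambda$ and $\chi(t)=2t^2/(r+t)$. Since $h'''$ is increasing,

$$G(\theta t,\theta s;e,v)\le\theta^2G(t,s;e,v)\qquad(0<\theta\le1). \tag{2.15}$$

For $t\le\sigma$, the function $s\mapsto G(t,s;e,v)$ has Lipschitz constant at most $2\gamma_0t+A(t)\le1$. These facts imply that, for $0<a\le\sigma$, $0<\theta<1$ and $p\ge0$,

$$G(a,r;e,v)\le r\ \text{ and }\ p\le G(\theta a,p;e,v)\quad\Longrightarrow\quad p\le\chi(\theta r). \tag{2.16}$$

Indeed, $\tilde p=p/\theta$ satisfies $\tilde p\le\theta G(a,\tilde p;e,v)\le\theta(r+|\tilde p-r|)$. This excludes $\tilde p\ge r$, and then gives $\tilde p\le2\theta r/(1+\theta)$.

Let $x=te$ with $\|e\|=1$ and $0<t\le\varepsilon_0$. By Lemma 2.2, $N(x)=-sv$ with $\|v\|=1$ and $0\le s\le\psi(t)<\min\{R,S\}$. Since $S<\sigma$, the next iterate $N(N(x))=pw$, with $p\ge0$ and $\|w\|=1$, is also defined. We claim that

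$$\min\{s,p\}\le\chi(t). \tag{2.17}$$

Assume $s>\chi(t)$, and put $\theta=t/r<1$. By (2.5),

$$s\le G(t,s;e,v),\qquad p\le G(s,p;-v,-w).$$

Suppose first that $s\ge t$. Since $\psi(t)\le\theta^2S$, the number $\tilde s=s/\theta$ lies in $[r,S]$. By (2.15), $G(r,\tilde s;e,v)\ge\tilde s/\theta\ge\tilde s$. Lemma 2.4 gives $G(\tilde s,r;-v,-w)\le r$. Then (2.16) with $a=\tilde s$ gives $p\le\chi(t)$.

Suppose next that $s<t$. Since $s>\chi(t)$, implication (2.16) with $a=r$ shows that $G(r,r;e,v)>r$. Lemma 2.4 gives $G(r,r;-v,-w)\le r$. Now (2.16), with $a=r$ and with $s/r$ in place of $\theta$, gives $p\le\chi(s)\le\chi(t)$. This proves (2.17).

As $\chi(t)\le t$, we may apply (2.17) repeatedly. We obtain indices $0=n_0<n_1<\cdots$, with gaps at most two, such that $\varepsilon_{n_{k+1}}\le\chi(\varepsilon_{n_k})$. A skipped iterate has norm at most $\psi(\varepsilon_{n_k})$. Thus the whole sequence is well defined, and

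$$\varepsilon_n\le\max\{\varepsilon_0,\psi(\varepsilon_0)\}<\min\{R,\sigma\}.$$

Lemma 2.2 and (2.17) give the first estimate in (2.13) and estimate (2.14).

Since $\chi(\theta r)\le\theta^{3/2}r$, we have $\varepsilon_{n_k}\le r(\varepsilon_0/r)^{(3/2)^k}$. If $n_k\le n<n_{k+1}$, then $k\ge\lfloor n/2\rfloor$ and $\varepsilon_n\le(S/r)\varepsilon_{n_k}$. This proves the second estimate in (2.13), and hence convergence.

For $0<t=\|x\|<\min\{R,\sigma\}$ we have $\|F(x)\|\ge t-\gamma_0t^2-h(t)>0$, which gives uniqueness. Finally, $r_\lambda>\rho$, and $R>\rho$ implies $\psi^{-1}(R)>\rho$. □

On the line, the radius $r_{-1}$ is valid without any restriction on $\gamma_0/\gamma$.

**Theorem 2.6.** *Let $\mathcal X=\mathbb R$ and let $F$ satisfy the $(\gamma_0,\gamma)$-condition on $U(x^\star,R)$. If $\varepsilon_0<\min\{R,\psi^{-1}(R),r_{-1}\}$, then the sequence (1.2) is well defined and converges to $x^\star$.*

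*Proof.* Write $r=r_{-1}$, $S=S_{-1}$ and

$$K(t,s)=\frac{s-sA(t)-tB(t)}{t(t+2s)}.$$

Then $K(r,S)=\gamma_0$ and $K(S,r)=-\gamma_0$. We need two facts about $K$. The first is that, for $\kappa\ge0$,

$$K(s,t)\ge-\kappa\quad\Longrightarrow\quad A(s)-2\kappa s<1. \tag{2.18}$$

The hypothesis says that $t(1+2\kappa s-A(s))\ge s(B(s)-\kappa s)$, which settles the case $B(s)>\kappa s$. Otherwise $A(s)\le\frac32\kappa s$ by (2.1).

The second fact is

$$K(t,ut)+K(ut,t)\ge0\qquad(0<t\le r,\ 1\le u\le S/r). \tag{2.19}$$

Clearing denominators shows that this sum has the sign of $1-\sum_{k\ge3}(\gamma t)^{k-1}q_k(u)/q(u)$, where $q(u)=u^3+2u^2+2u+1$ and

$$q_k(u)=k(u^3+u^{k-1})+(3k-1)(u^2+u^k)+(2k-2)(u+u^{k+1}).$$

Each quotient $q_k/q$ is increasing for $u\ge1$. For $k=3$ it equals $4u+3u^2/(u^2+u+1)$. For $k\ge4$, each pair of powers in $q_k$ has the form $u^{(k+2)/2}(u^j+u^{-j})$, and $u^{(k+2)/2}/q(u)$ is increasing. Since the sum in (2.19) vanishes at $t=r$, $u=S/r$, inequality (2.19) follows.

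Replacing $F(x)$ by $-F(-x)$ if necessary, we may assume that $Q(x,x)=\kappa x^2$ with $0\le\kappa\le\gamma_0$. Fix $t$ with $\varepsilon_0<t<\min\{R,\psi^{-1}(R),r\}$. The function $K(t,\cdot)$ is increasing and equals $\gamma_0$ at $\psi(t)$.

If $K(t,t)\ge\kappa$, put $s=t$. Otherwise choose $s\in(t,\psi(t)]$ with $K(t,s)=\kappa$, and note that $s/t\le S/r$, so that (2.19) applies. In both cases $s<R$ and

$$K(t,s)\ge\kappa,\qquad K(s,t)\ge-\kappa.$$

Define $V(x)=x/t$ for $x\ge0$ and $V(x)=|x|/s$ for $x<0$. Then $V(x_0)<1$. Consider any $x$ with $0<\theta=V(x)<1$. Let $(t',s',\kappa')$ be $(t,s,\kappa)$ if $x>0$, and $(s,t,-\kappa)$ if $x<0$. By $t<\sigma$ and (2.18), we have $2\kappa't'+A(t')<1$. Hence

$$F'(x)\ge D:=1-\theta(2\kappa't'+A(t'))>0.$$

Thus $F$ is increasing on $(-s,t)$, and the Newton step from $x$ points toward $0$. If $y=N(x)$ is zero or has the sign of $x$, then $V(y)<V(x)$. If it has the opposite sign, then (2.4) with $v=e$, followed by $K(t',s')\ge\kappa'$, gives

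$$D|y|\le\theta^2t'(\kappa't'+B(t'))\le\theta^2s'(1-2\kappa't'-A(t'))=\theta s'(D-1+\theta)<\theta s'D.$$

Again $V(y)<V(x)$.

So the sequence is well defined and $V(x_n)$ is nonincreasing. By continuity, every cluster point $\bar x$ satisfies $V(N(\bar x))=V(\bar x)<1$, which forces $\bar x=0$. □

We next show that these radii are optimal in three situations. As in [3], [11], the obstruction is a cycle of period two, but here the cycle is not symmetric about $x^\star$.

**Theorem 2.7.** *For every real Banach space $\mathcal X$ and every $0<R\le1/\gamma$,*

$$r^\star(\mathcal X,R)\le\min\{R,\psi^{-1}(R),r_{-1}\}. \tag{2.20}$$

*Equality holds in each of the following cases:*

1. *$\mathcal X=\mathbb R$;*
2. *$\mathcal X$ is a Hilbert space and $\gamma_0\le\gamma/20$;*
3. *$\mathcal X$ is a Hilbert space, one of (H1)–(H3) holds, and $R\le S_\lambda$.*

*In the third case the common value is $\min\{R,\psi^{-1}(R)\}$.*

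*Proof.* Choose a unit vector $e$ and a functional $\ell$ with $\|\ell\|=\ell(e)=1$. Put

$$F(x)=x-g(\ell(x))\,e,\qquad g(\xi)=\gamma_0\xi^2+\frac{\gamma^2\xi^3}{1-\gamma|\xi|}. \tag{2.21}$$

The function $g$ is of class $C^3$, with $g''(0)=2\gamma_0$ and $g'''(\xi)=h'''(|\xi|)$. So $F$ satisfies Definition 2.1. When $g'(\xi)\ne1$, the operator $F'(\xi e)$ is invertible and

$$N(\xi e)=\frac{g(\xi)-\xi g'(\xi)}{1-g'(\xi)}\,e.$$

In particular $N(te)=-\psi(t)e$ for $0<t<\sigma$. If $\psi^{-1}(R)<R$, the iteration started at $\psi^{-1}(R)e$ leaves the domain. Hence $r^\star\le\min\{R,\psi^{-1}(R)\}$.

If $r=r_{-1}$ is smaller than this minimum, then $S=S_{-1}<R$. By (2.18), $g'(-S)=A(S)-2\gamma_0S<1$. By (2.3),

$$N(-Se)=\frac{S(B(S)-\gamma_0S)}{1+2\gamma_0S-A(S)}\,e=re.$$

Thus $re$ and $-Se$ form a cycle, which proves (2.20).

Equality in the first two cases follows from Theorem 2.6 and from Theorem 2.5 with (H3). In the third case $\psi^{-1}(R)\le r_\lambda$, so Theorem 2.5 gives $r^\star\ge\min\{R,\psi^{-1}(R)\}$. □

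We now compare these radii with the earlier ones. In [2] it is assumed that $\gamma_0\le\gamma$, and the domain is only required to contain the closed ball of radius $r_{AH}$ (denoted there by $r_0$). After the substitution made in that paper, its defining equation is

$$2\gamma_0r_{AH}+A(r_{AH})+\frac{\gamma r_{AH}}{1-\gamma r_{AH}}=1. \tag{2.22}$$

**Proposition 2.8.** *If $\mathcal X$ is a real Hilbert space and $\gamma_0\le\gamma$, then*

$$r^\star(\mathcal X,r_{AH})=\min\{r_{AH},\psi^{-1}(r_{AH})\}.$$

*For $\gamma_0=\gamma$ this number is $0.2217\ldots/\gamma$.*

*Proof.* By Theorem 2.7 it suffices to show that $r_{AH}<S=S_{5/8}$. Since $1<\bar u<6/5$, the second equation of (2.9) gives

$$A(S)+B(S)<1<2\gamma_0S+A(S)+\tfrac65B(S).$$

As $A+B=1$ at $1/(3\gamma)$, the number $y=1/(1-\gamma S)$ lies in $(1,3/2)$. There $\frac65(y^2-1)\le y$, so $\frac65B(S)\le\gamma S/(1-\gamma S)$. Comparison with (2.22) gives $r_{AH}<S$.

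For $\gamma_0=\gamma$ we have $\psi(t)=\gamma t^2/(1-4\gamma t+2\gamma^2t^2)$, from which the numerical value follows. □

**Corollary 2.9.** *Let $\mathcal X$ be a real or complex Hilbert space. Let $F$ be the sum of its Taylor series on $U(x^\star,1/\gamma)$, with $F(x^\star)=0$, $F'(x^\star)$ invertible, and*

$$\|F'(x^\star)^{-1}F^{(k)}(x^\star)\|\le k!\,\gamma^{k-1}\qquad(k\ge2).$$

*Then Newton's method converges quadratically to $x^\star$ whenever $\gamma\|x_0-x^\star\|\le0.225$.*

*Proof.* Termwise differentiation gives the $(\gamma,\gamma)$-condition with $R=1/\gamma$. By Theorem 2.5 it suffices to show that $\gamma r_{5/8}>9/40$.

For $\lambda=5/8$, $S=\psi(r)$ and $\bar u=S/r$, the right side of the second equation in (2.9) increases with $r$. At $\gamma r=9/40$ we have $\gamma S=81/322$ and $\bar u=180/161$. Its three terms are then smaller than $0.4903$, $0.2821$ and $0.2209$, and their sum is less than one. □

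**Remark 2.10.** Identity (2.3) of [2] has the weight $1-t$, whereas the correct formula for $x^\star=0$ is

$$F'(x)x-F(x)=\int_0^1t\,F''(tx)(x,x)\,dt.$$

If $r_{AH}>\rho$, the Newton map of (2.21) sends some points of $U(x^\star,r_{AH})$ out of that ball, contrary to Theorems 2.3 and 2.4 of [2]. For $\gamma_0=\gamma$, Example 2.12 shows that the iteration can even break down from a point of that ball, although the condition holds on all of $U(x^\star,1/\gamma)$.

We end with examples that show the limits of the results.

**Example 2.11.** Some assumption on the norm is necessary in Theorem 2.5. Let $\mathcal X=\mathbb R^3$ with the $\ell^1$ norm and basis $e_i$, with indices taken modulo $3$. With $\varphi(\xi)=\gamma_0\xi^2+\gamma^2\xi^3/(1-\gamma\xi)$, define

$$F\Big(\sum_i\xi_ie_i\Big)=\sum_i\big(\xi_{i+1}+\varphi(\xi_i)-\varphi'(\xi_i)\xi_{i+1}\big)e_{i+1}.$$

The homogeneous part of degree $k\ge2$ is the $k$th coefficient of $\varphi$ times $\sum_i(\xi_i^k-k\xi_i^{k-1}\xi_{i+1})e_{i+1}$. The symmetric $k$-linear map of the latter polynomial takes only the values $0$ and $\pm e_j$ on tuples of basis vectors, so it has norm one. Hence $F$ satisfies Definition 2.1.

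For $0<t<\sigma$, direct calculation gives

$$F'(te_i)\,te_i-F(te_i)=(t\varphi'(t)-\varphi(t))e_{i+1},\qquad F'(te_i)e_{i+1}=(1-\varphi'(t))e_{i+1}.$$

So $N(te_i)=\psi(t)e_{i+1}$, and the points $\rho e_i$ form a cycle. In this space, therefore, $r^\star(\mathcal X,R)=\min\{R,\rho\}$.

**Example 2.12.** On the Euclidean plane, identified with $\mathbb C$, let

$$F(z)=z-\gamma_0\bar z^2-\sum_{k\ge3\text{ odd}}\gamma^{k-1}z^k-\sum_{k\ge4\text{ even}}\gamma^{k-1}\bar z^k.$$

The real multilinear maps associated with $z^k$ and $\bar z^k$ have norm one, so Definition 2.1 holds. For real $t\in(0,\sigma)$ we have $N(t)=-\psi(t)$, while

$$F'(-\sigma)\,i=(1-2\gamma_0\sigma-A(\sigma))\,i=0.$$

The iteration started at $\psi^{-1}(\sigma)$ thus reaches a singular derivative after one step. Extending $F$ by the identity on an orthogonal complement, we obtain

$$r^\star(\mathcal X,1/\gamma)\le\psi^{-1}(\sigma)$$

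in every real Hilbert space of dimension at least two. For $\gamma_0=\gamma$, this operator satisfies the hypotheses of Corollary 2.9, and

$$\gamma\psi^{-1}(\sigma)=0.23111\ldots<0.23240\ldots=\gamma r_{AH}.$$

**Example 2.13.** For $\gamma=R=1$, the radii above have the following rounded values.

| $\gamma_0$ | majorant radius $\rho$ | $r^\star$ in real Hilbert spaces of dimension $\ge2$ | $r^\star$ on $\mathbb R$ |
|---|---|---|---|
| $1/20$ | $0.3273$ | $0.3287$ | $0.3287$ |
| $1/2$ | $0.2731$ | between $0.2761$ and $0.2836$ | $0.2871$ |
| $1$ | $0.2192$ | between $0.2251$ and $0.2312$ | $0.2443$ |

The last two rows show that some bound on $\gamma_0/\gamma$ is necessary in the second case of Theorem 2.7. We do not claim that $1/20$ is the best such bound. The exact radius in Hilbert spaces of dimension at least two remains open outside the cases of that theorem.
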